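# Profit Maximization for Viral Marketing: A Short Analysis of Pruned Double Greedy

Claude

*Autonomous unpublished manuscript*

**Abstract**—The profit of a viral marketing campaign is a submodular function of its seed set, but it need not be monotone or non-negative. Tang, Tang, and Yuan showed that iterative pruning keeps every optimal seed set, never lowers the profits of its two boundary sets, and so weakens the condition under which double greedy achieves the ratios 1/3 and 1/2. We give a short, self-contained proof of this result. Pruning consists of steps that double greedy would be forced to take, so its properties follow from the trivial case of the double greedy analysis. The remaining case takes one line, which serves the deterministic and randomized algorithms together. We also show that one part of a supplementary theorem on upper bounds is false, and we prove the other parts.

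**Index Terms**—Viral marketing, profit maximization, submodular maximization, double greedy, pruning

## 1 Introduction

A company that advertises through an online social network pays some seed users and earns a benefit from everyone they influence. An additional seed may cost more than it brings in, so the profit is not monotone. Choosing the seeds is therefore an unconstrained submodular maximization problem. The double greedy algorithms of Buchbinder et al. [1] approximate it if seeding the whole network makes no loss, which is rarely the case.

Tang, Tang, and Yuan [8] first prune the search space to the sets lying between two boundaries $A^*$ and $B^*$. Their main result [8, Theorem 2 and Corollary 1] states that the successive search spaces are nested, that each contains all optimal solutions, and that the profits of the boundaries never fall. Double greedy then keeps its approximation ratios whenever the profits of $A^*$ and $B^*$ have a non-negative sum. Their proof uses two inductions, an inequality from [6], and two bounds extracted from the proofs in [1].

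We prove the same result for every real-valued submodular function, without importing any lemma.

- We show that pruning is a sequence of *forced* double greedy steps. Such a step improves every set that it alters. This one observation gives both the pruning theorem and the negative-gain cases of double greedy.
- We derive both approximation ratios from one rearrangement inequality. The two algorithms differ only in whether the maximum of two numbers equals their sum or half their sum.
- Separately, we give a five-node counterexample to part of the supplementary result [8, Theorem 4] and prove the rest of it.

Section 2 discusses earlier proofs, and Section 3 fixes the notation. Section 4 contains the whole proof of the main result. Section 5 treats the upper bounds, and Section 6 concludes.

## 2 Related Work

*Search Space Reduction.* The pruning rule appears in the preliminary preservation algorithm described by Goldengorin [3]. Mei et al. [5] motivated it as a counterpart of double greedy that makes no mistakes. They proved non-emptiness, growth of the boundary values, and retention of the maximizers by separate arguments. Tang et al. [9, Theorem 1] showed that projecting any set onto the successive search spaces can only raise its profit. This is an instance of the improving mappings used in energy minimization [7], and our Proposition 1 is its single-node form. Both [5] and [9] update the boundaries incrementally, whereas [8] recomputes them from scratch and so must also prove that they are nested. We treat the version in [8].

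*Unconstrained Submodular Maximization.* The double greedy algorithms are due to Buchbinder et al. [1]. So is the idea of moving an optimal set along with the algorithm and charging its losses to the gains of the boundaries, which we retain. They analyze the two algorithms separately. The shortest account that we know is a paragraph of Ene and Nguyen [2, Section 3] on the randomized algorithm. It isolates the inequality that a step must satisfy, and verifies it for non-negative gains by substituting the probabilities and completing a square.

The shortest earlier route that we know thus combines a proof of nesting, an analysis of pruning, and a verification for each version of double greedy. Below, the analysis of pruning is absorbed into a case that double greedy must handle anyway, and the two verifications become the single line (2).

## 3 Problem Formulation

### 3.1 Preliminaries

Let $V$ be a finite set and let $\phi:2^V\to\mathbb R$. For any node $v$ and set $X$, write

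$$\Delta_v(X)=\phi(X\cup\{v\})-\phi(X\setminus\{v\}).$$

The usual marginal gain $\phi(v\mid X)=\phi(X\cup\{v\})-\phi(X)$ equals $\Delta_v(X)$ if $v\notin X$ and is zero otherwise. For $S\subseteq T$, the *interval* $[S,T]$ consists of the sets $X$ with $S\subseteq X\subseteq T$. The function $\phi$ is *submodular* if, for every node $v$,

$$\Delta_v(T)\le\Delta_v(X)\le\Delta_v(S)\qquad\text{whenever }X\in[S,T].\tag{1}$$

### 3.2 The Profit Maximization Problem

Each user $v\in V$ has a benefit $b(v)\ge0$ and a seeding cost $c(v)$. In a random outcome $g$ of the diffusion, a seed set $S$ activates a set $V_g(S)$. The problem is to maximize

$$\phi(S)=\mathbb E\Big[\sum_{v\in V_g(S)}b(v)\Big]-\sum_{v\in S}c(v).$$

In their live-edge form [4], the Independent Cascade and Linear Threshold models have the *union property* $V_g(S)=\bigcup_{u\in S}V_g(\{u\})$. The expected benefit is then a non-negative combination of indicators $\mathbf 1[S\cap R\ne\emptyset]$, where $R$ is the set of nodes that activate a given user in a given outcome. These indicators are submodular, and hence so is $\phi$. Section 4 assumes only (1).

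## 4 Seed Selection Algorithms

### 4.1 Forced Steps

The algorithms maintain an interval $[S,T]$. A *step* accepts or rejects an *undecided* node $u\in T\setminus S$. We let the step act on every $X\in[S,T]$: acceptance replaces $X$ by $X'=X\cup\{u\}$, and rejection replaces it by $X'=X\setminus\{u\}$. The new interval $[S',T']$ lies inside the old one and contains $X'$.

Call a node $v\in V$ *good* if $\Delta_v(T)>0$ and *bad* if $\Delta_v(S)<0$. By (1), this means that $\Delta_v$ is positive, or respectively negative, on the whole interval. Hence no node is both, and each label persists when the interval shrinks. A step is *forced* if it accepts a good node or rejects a bad one.

**Proposition 1.** *A forced step strictly increases the profit of every $X\in[S,T]$ that it alters.*

**Proof.** Adding a good node $u$ gains $\Delta_u(X)>0$. Removing a bad node $u$ gains $-\Delta_u(X)>0$. □

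### 4.2 Double Greedy Algorithms

**Algorithm 1.** DoubleGreedy$(S,T)$ [1]

For each $u\in T\setminus S$ in turn, compute $r^+=\Delta_u(S)$ and $r^-=-\Delta_u(T)$ on the current interval, and proceed as follows.

1. If $r^-<0$, accept $u$. If $r^+<0$, reject $u$. These are the forced steps.
2. Otherwise, accept $u$ with probability $p$ and reject it with probability $q=1-p$.

Return the final set $S=T$.

The *deterministic* version takes $p=1$ if $r^+\ge r^-$ and $p=0$ otherwise. Since $r^++r^-\ge0$ by (1), its forced steps also follow this comparison. The *randomized* version takes $p=r^+/(r^++r^-)$, with $0/0=1$.

**Proposition 2.** *Let $k=1$ for the deterministic version and $k=2$ for the randomized version. If Algorithm 1 starts from $[S,T]$ and returns $D$, then for every $X\in[S,T]$,*

$$\phi(S)+\phi(T)+k\,\phi(X)\le(k+2)\,\mathbb E[\phi(D)].$$

**Proof.** Let every step act on $S$, $T$ and $X$. All three sets end as $D$. It therefore suffices to show that, given the past, no step lowers $\phi(S)+\phi(T)+k\phi(X)$ in expectation. Proposition 1 covers forced steps.

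In any other step, $r^+,r^-\ge0$, and $\phi(S)+\phi(T)$ gains $pr^++qr^-$ in expectation. If $u\in X$, only rejection alters $X$, and it loses at most $r^+$ by (1). If $u\notin X$, only acceptance alters $X$, and it loses at most $r^-$. So the expected loss of $\phi(X)$ is at most $\max\{qr^+,pr^-\}$.

In the deterministic version one of these two non-negative numbers is zero. In the randomized version they are equal. In both cases,

$$k\max\{qr^+,pr^-\}=qr^++pr^-\le pr^++qr^-.\tag{2}$$

The inequality says that $(p-q)(r^+-r^-)\ge0$, which holds because both versions favor the larger gain. □

**Remark.** Read literally, the comment below Algorithm 2 of [8] makes the randomized version accept $u$ when $r^+=-r^-<0$. We reject such a node, as do [1] and the discussion in [8, proof of Theorem 4]. The rules agree in all other cases. The literal reading would invalidate the guarantee: on two nodes with $\phi(\emptyset)=\phi(\{1,2\})=0$, $\phi(\{1\})=2$ and $\phi(\{2\})=1$, nothing is pruned, and the order $1,2$ would give expected profit $1/3$.

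### 4.3 Warm-Start by Iterative Pruning

**Algorithm 2.** IterativePrune [8]

Start from $A_0=\emptyset$ and $B_0=V$, and iterate

$$A_{t+1}=\{v:\phi(v\mid B_t\setminus\{v\})>0\},\qquad B_{t+1}=\{v:\phi(v\mid A_t)\ge0\}.$$

When neither set changes, return them as $A^*$ and $B^*$.

**Proposition 3.** *Each round of Algorithm 2 is a sequence of forced steps.*

**Proof.** We maintain the invariant that $[A_t,B_t]$ is an interval on which all nodes in $A_t$ are good and all nodes outside $B_t$ are bad. This is trivial for $t=0$.

By definition, $A_{t+1}$ consists of the good nodes, and $V\setminus B_{t+1}$ consists of the bad nodes outside $A_t$. By the invariant, the round therefore keeps all earlier decisions, accepts the undecided good nodes, and rejects the undecided bad ones. Make these decisions one at a time. Since labels persist, each step is forced and the invariant is preserved. □

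**Theorem 1** ([8, Theorem 2]). *Algorithm 2 terminates. For every maximizer $S^*$ of $\phi$ and every $t\ge0$,*

$$A_t\subseteq A_{t+1}\subseteq A^*\subseteq S^*\subseteq B^*\subseteq B_{t+1}\subseteq B_t,$$

*and $\phi(A_t)\le\phi(A_{t+1})$ and $\phi(B_t)\le\phi(B_{t+1})$.*

**Proof.** By Proposition 3, the algorithm takes only forced steps. Steps shrink the interval, which gives nesting and termination. By Proposition 1, neither boundary ever loses profit. By the same proposition, $S^*$ is never altered, because its profit cannot increase. Hence it stays in the interval. □

**Corollary 1** ([8, Corollary 1]). *Let $\hat S_D$ and $\hat S_R$ be the outputs of the deterministic and randomized versions of Algorithm 1 started from $[A^*,B^*]$. If $\phi(A^*)+\phi(B^*)\ge0$, then*

$$\phi(\hat S_D)\ge\tfrac13\max_{S\subseteq V}\phi(S)\qquad\text{and}\qquad\mathbb E[\phi(\hat S_R)]\ge\tfrac12\max_{S\subseteq V}\phi(S).$$

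**Proof.** Theorem 1 allows us to take $X=S^*$ in Proposition 2. □

This completes the proof of the main result. Theorem 1 also gives $\phi(A^*)+\phi(B^*)\ge\phi(\emptyset)+\phi(V)$, so the hypothesis of Corollary 1 follows from the one needed without pruning.

## 5 Analysis of Upper Bounds

This section concerns the supplementary bounds of [8]. Nothing above depends on it. Write $A=A^*$ and $B=B^*$.

### 5.1 Validity of the Bounds

With no sign condition, Proposition 2 and Theorem 1 give $\phi(S^*)\le3\phi(\hat S_D)-\phi(A)-\phi(B)$. This is the bound $\mu_1$ of [8]. The other bounds adapt inequalities of Nemhauser et al. [6]. For $X,Y\in[A,B]$, let

$$m_X(Y)=\phi(X)-\sum_{v\in X\setminus Y}\Delta_v(B)+\sum_{v\in Y\setminus X}\Delta_v(X),$$

$$\bar m_X(Y)=\phi(X)-\sum_{v\in X\setminus Y}\Delta_v(X)+\sum_{v\in Y\setminus X}\Delta_v(A).$$

Let $\mu(X)$ and $\bar\mu(X)$ be their maxima over $Y\in[A,B]$.

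Move from $X$ to $Y$ one node at a time and apply (1). Making the additions first gives $\phi(Y)\le m_X(Y)$, and making the deletions first gives $\phi(Y)\le\bar m_X(Y)$. Taking $Y=S^*$ shows that $\mu(X)$ and $\bar\mu(X)$ bound the optimum, which is [8, Theorem 3].

### 5.2 Comparison of the Bounds

Let $S^g$ be the output of double greedy or of *simple greedy*. The latter starts from $A$ and adds a node of $B$ with the largest marginal gain for as long as that gain is positive. Theorem 4 of [8] asserts that

$$\mu(S^g)\le\mu(X_B)\le\mu(B)=\bar\mu(B),\tag{3}$$

$$\bar\mu(S^g)\le\bar\mu(X_A)\le\bar\mu(A)=\mu(A).\tag{4}$$

Here $X_A$ is any intermediate value of the growing set, and $X_B$ is any intermediate value of the shrinking set. For simple greedy, $X_B$ is any set in $[S^g,B]$.

**Proposition 4.** *Statement (3) can fail for double greedy under the Independent Cascade model.*

**Proof.** Take nodes $w,v_1,v_2,v_3,u$, each with benefit 3, and with respective costs $1,5,5,5,13$. The edges are $u\to w$, $u\to v_1$ and the cycle $v_1\to v_2\to v_3\to v_1$, all with probability 1.

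The values of $\Delta$ are $2,4,4,4,2$ at $\emptyset$ and $-1,-5,-5,-5,-10$ at $V$. Thus $A=\emptyset$ and $B=V$. Since $\phi(V)=-14$, we get $\mu(B)=-14+26=12$.

In the listed order, the deterministic algorithm sees $(r^+,r^-)=(2,1)$, then $(4,5)$ three times, and then $(-1,1)$. It returns $\{w\}$, as does the randomized algorithm with positive probability. However,

$$\mu(\{w\})\ge m_{\{w\}}(\{v_1,v_2,v_3\})=2+1+12=15>\mu(B).\qquad\square$$

The error in [8] lies in the last display of the proof of Proposition 8, which applies Proposition 7 in the reverse direction. The other assertions are correct.

**Proposition 5.** *The equalities in (3) and (4) always hold, and all of (3) holds for simple greedy. Under the union property, which [8] also uses here, (4) holds for simple greedy and both versions of double greedy.*

**Proof.** The equalities follow from $m_A=\bar m_A$ and $m_B=\bar m_B$.

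For simple greedy, let $X\in[S^g,B]$. The stopping rule and (1) give $\Delta_v(X)\le0$ for $v\in B\setminus X$. Convergence of pruning gives $\Delta_v(B)\le0$ for $v\in B\setminus A$. So $m_X$ is maximized at $A$, and

$$\mu(X)=\phi(X)-\sum_{v\in X\setminus A}\Delta_v(B).$$

Adding $u\in B\setminus X$ to $X$ changes this by $\Delta_u(X)-\Delta_u(B)\ge0$, which proves (3).

For (4), each algorithm enlarges its growing set from $X$ to $X'=X\cup\{u\}$ only when $\Delta_u(X)\ge0$. Adding $u$ to a set $Y\not\ni u$ raises $\bar m_{X'}(Y)$ by this amount, so $\bar m_{X'}$ has a maximizer $Y$ containing $u$. It suffices to show that

$$\bar m_X(Y)-\bar m_{X'}(Y)=\Delta_u(A)-\Delta_u(X)-\sum_{v\in X\setminus Y}\big(\Delta_v(X)-\Delta_v(X')\big)$$

is non-negative. With the sets fixed, the right side is linear in $\phi$, and the costs cancel. By Section 3.2, we need only check it for $\phi(Z)=\mathbf 1[Z\cap R\ne\emptyset]$. It vanishes if $u\notin R$ or if $R$ meets $A$. Otherwise it equals

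$$\mathbf 1[X\cap R\ne\emptyset]-\sum_{v\in X\setminus Y}\mathbf 1[X\cap R=\{v\}]\ge0.\qquad\square$$

## 6 Conclusion

Iterative pruning and double greedy apply the same kind of step to three sets: the two boundaries and an optimal solution. A forced step harms none of them, which gives the pruning theorem. In every other step, (2) charges the loss of the third set to the gain of the boundaries, which gives both approximation ratios. The upper bounds of [8] remain valid, although the last set visited by double greedy need not give the smallest value of $\mu$.
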